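\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\GS}{\mathrm{GS}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{On the Gardner Transition in the Vector Pure $p$-Spin Glass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $p\ge3$, the Ising pure $p$-spin glass has a Gardner transition, below which one-step replica symmetry breaking (1RSB) is no longer exact. The spherical model has none. We decide the question for all the $O(n)$ models in between, with independent Gaussian couplings among all spin components and no external field. For every $n\ge3$ and $p\ge3$, the Parisi measure is replica symmetric down to a critical temperature and 1RSB at every lower temperature, the free energy has no other singularity, and the ground state energy is the minimum of an explicit function of one variable. For $n=2$ there is a 1RSB phase, but the number of steps diverges as the temperature tends to zero. The case $n=3$ evaluates the maximal product-state energy of the quantum $p$-spin glass for every $p\ge3$.

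We also identify the geometric cause of this difference. For spins in a compact submanifold of a sphere whose symmetries fix no nonzero vector, and for large $p$, the 1RSB formula for the ground state energy is exact if and only if the nearest-point projection onto the manifold has locally finite Dirichlet energy. If the manifold is disconnected or not simply connected, then for every $p\ge3$ no finite number of steps gives the ground state energy.
\end{abstract}

\maketitle

\section{Introduction and main results}

The pure $p$-spin glass with $p\ge3$ is the basic mean field model of a glass, and its two classical versions behave differently at low temperature. With a single global spherical constraint, one step of replica symmetry breaking describes the whole glass phase \cite{CS,Ta}. With Ising spins, Gardner \cite{Ga} predicted a second transition at which this description fails. In this paper we ask which property of the spins is responsible.

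We first define the model. A \emph{spin space} is a compact smooth submanifold $\Sigma$, without boundary, of the unit sphere of $\R^n$, such that the orthogonal maps preserving $\Sigma$ have no common nonzero fixed vector. The last condition expresses the absence of an external field. We write $d$ for the dimension of $\Sigma$, allowing $d=0$, and $d\sigma$ for the normalized volume measure. The main example is the $O(n)$ model $\Sigma=S^{n-1}$, which has Ising, XY and Heisenberg spins for $n=1,2,3$. For an integer $p\ge3$ and $\sigma\in\Sigma^N$, let
\[
H_N(\sigma)=N^{-\frac{p-1}2}\sum_{i_1,\dots,i_p\le N}\ \sum_{a_1,\dots,a_p\le n}g_{i_1\dots i_p}^{a_1\dots a_p}\,\sigma_{i_1}^{a_1}\cdots\sigma_{i_p}^{a_p},
\]
with independent standard Gaussian couplings. The covariance of $\beta H_N$ is $N\xi(N^{-1}\sum_i\sigma_i\cdot\sigma_i')$, where
\[
\xi(u)=\beta^2u^p,\qquad\text{and we set}\qquad\theta(u)=u\xi'(u)-\xi(u).
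\]
The free energy and the ground state energy are
\[
F(\beta)=\lim_{N\to\infty}\frac1N\E\log\int_{\Sigma^N}e^{\beta H_N(\sigma)}d\sigma,\qquad
\GS=\lim_{N\to\infty}\frac1N\E\max_{\Sigma^N}H_N .
\]
They depend on the spin space through the two convex functions
\[
\varphi(x)=\log\int_\Sigma e^{x\cdot\sigma}d\sigma,\qquad h(x)=\max_{\sigma\in\Sigma}x\cdot\sigma,\qquad x\in\R^n .
\]

The Parisi formula for vector spins is due to Panchenko \cite{Pa} and, in the generality needed here, to Chen and Mourrat \cite{CM}. It expresses $F(\beta)$ as the minimum of a functional $\cP_\beta$, defined in \eqref{eq:P}, over probability measures on $[0,1]$. A minimizer is called a \emph{Parisi measure}. It is replica symmetric (RS) if its support is one point, and $k$-step replica symmetry breaking ($k$RSB) if its support has $k+1$ points. Similarly, $\GS$ is the infimum of a functional $\cQ$, defined in \eqref{eq:Q}, over nondecreasing step functions. Constant functions give the 1RSB upper bound
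\begin{equation}\label{eq:GS1}
\GS_1=\sqrt p\,\inf_{a>0}\Big\{\frac1a\log\E e^{ah(z)}-\frac{p-1}{2p}\,a\Big\}.
\end{equation}
Here and below, $z$ is a standard Gaussian vector in $\R^n$.

The Ising case is now understood. Zhou \cite{Z1} located the first transition and proved that a 1RSB phase follows it. The sequel \cite{Z2} proves the rest of Gardner's prediction, including that the support of the Parisi measure contains an interval beyond the second transition. For $p=2$, see Lopatto \cite{Lo}. Earlier, Auffinger, Chen and Zeng \cite{ACZ} had shown that every mixed Ising model needs infinitely many steps at zero temperature.

For $O(n)$ spins with $n\ge2$ we know of no earlier rigorous description of the low temperature Parisi measure of this model. Franz, Nicoletti and Ricci-Tersenghi \cite{FNR} studied it for $n>2$ by the replica method. They computed the 1RSB solution and reported that it is locally stable near the ground state, with numerical plots for $n=4$ and $p=3,4,5$. Local stability does not by itself identify the minimizer. Our first result does so for all $n,p\ge3$ and at all temperatures, and shows that $n=2$ is different.

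\begin{theorem}\label{thm:1}
Let $\Sigma=S^{n-1}$ with $n\ge2$, and let $p\ge3$. There is $\beta_1=\beta_1(n,p)\in(0,\infty)$, given by \eqref{eq:beta1}, such that $\delta_0$ is a Parisi measure if and only if $\beta\le\beta_1$. In that case it is the only one.
\begin{enumerate}
\item Let $n\ge3$. For every $\beta>\beta_1$ the Parisi measure is unique and equals $m\delta_0+(1-m)\delta_q$ for some $m,q\in(0,1)$. The functions $m$, $q$ and $F$ of $\beta$ are real analytic on $(\beta_1,\infty)$, and $\beta_1$ is the only singularity of $F$. Moreover, $\GS=\GS_1$.
\item Let $n=2$. There is $\epsilon>0$ such that the Parisi measure is unique and 1RSB for $\beta\in(\beta_1,\beta_1+\epsilon]$. For each $k$, if $\beta$ is large enough, every Parisi measure has more than $k$ points in its support.
\end{enumerate}
\end{theorem}

Together with the Ising results, this says that \emph{the 1RSB phase of the $O(n)$ pure $p$-spin glass ends at a positive temperature if and only if $n\le2$.}

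Our second result explains this threshold. For almost every $x$, the vector $\nabla h(x)$ is the point of $\Sigma$ nearest to $x$. It is the position taken at zero temperature by a spin in the field $x$. Consider the Dirichlet energy of this map,
\[
\cD(\Sigma)=\int_{|x|<1}|\nabla^2h(x)|^2dx .
\]
Matrices carry the Hilbert--Schmidt norm, and $\cD(\Sigma)=\infty$ when the distributional Hessian is not in $L^2$.

\begin{theorem}\label{thm:2}
Let $\Sigma$ be a spin space and $p\ge3$.
\begin{enumerate}
\item Suppose that $\cD(\Sigma)=\infty$. For each $k$, if $\beta$ is large enough, every Parisi measure has more than $k$ points in its support. Also, $\cQ(\gamma)>\GS$ for every step function $\gamma$, and $\GS<\GS_1$.
\item If $\cD(\Sigma)<\infty$, there is $p_0(\Sigma)$ such that $\GS=\GS_1$ for all $p\ge p_0(\Sigma)$.
\item If $\Sigma$ is disconnected or not simply connected, then $\cD(\Sigma)=\infty$.
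\end{enumerate}
\end{theorem}

Thus infinitely many steps are forced in the Ising model because $\{\pm1\}$ is disconnected, and in the XY model because the circle is not simply connected. We do not prove that the support contains an interval when $\cD(\Sigma)=\infty$. Part (2) is restricted to zero temperature and large $p$; for spheres, Theorem \ref{thm:1} removes both restrictions.

Section \ref{sec:2} gives explicit formulas, the ideas of the proofs, and examples, including an application to quantum spin glasses. Section \ref{sec:3} sets up the variational problems. Theorems \ref{thm:1} and \ref{thm:2} are proved in Sections \ref{sec:4} and \ref{sec:5}.

\section{The phase diagram with vector spins}\label{sec:2}

\subsection{Characterization of $\beta_1$ and of the 1RSB phase}

The critical point in Theorem \ref{thm:1} is given by
\begin{equation}\label{eq:beta1}
p\beta_1^2=\min_{s>0}\ s^p\Big(\frac{p-1}{p\,\Lambda(s)}\Big)^{p-1},\qquad
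\Lambda(s)=2e^{-s/2}\,\E\big[\varphi(\sqrt s z)e^{\varphi(\sqrt sz)}\big]-s .
\end{equation}
For $\beta\le\beta_1$ we have $F(\beta)=\beta^2/2$. Write $\mu_{m,q}=m\delta_0+(1-m)\delta_q$ and $t=\xi'(q)$. On these measures the Parisi functional equals
\begin{equation}\label{eq:Pmq}
P_\beta(m,q)=\frac1m\log\E e^{m\varphi(\sqrt tz)}+\frac12\big(\xi(1)-t+(1-m)\theta(q)\big).
\end{equation}
For $\Sigma=S^{n-1}$, $n\ge3$ and $\beta>\beta_1$, the proof shows that $P_\beta$ has exactly one critical point in $(0,1)^2$. This point is the pair $(m,q)$ of Theorem \ref{thm:1}, and the critical value is $F(\beta)$.

\subsection{Proof ideas}

As in \cite{Z1}, we certify a candidate $\mu_{m,q}$ by showing that a function $f_\mu$ is nonpositive. The 1RSB part of \cite{Z1} does this by continuity from $\beta_1$. We use that argument for $n=2$, but for $n\ge3$ we need one that does not depend on the temperature.

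The function $f_\mu$ is built from a diffusion $X$ in $\R^n$, the cavity field. For $s\le t$, the vector $X_s/\sqrt s$ has a radial density $e^U$ with respect to the standard Gaussian law. Let $J=\E|\nabla U|^2$ and $K=\E|\nabla^2U|^2$, and let $L=J-2\E U$ be the deficit in the Gaussian logarithmic Sobolev inequality. Along the diffusion, $dL/dJ=K/(J+K)$; representations of the deficit of this kind are used in \cite{ELS}. The critical point equations give $L=J/p$ at time $t$. It is enough to show that $L-J/p$ can only cross zero downwards, and that $K/J$ stays small after time $t$.

We prove two inequalities for a class of radial functions that is preserved by the Parisi PDE. A lower bound on $K$ shows that $L=J/p$ forces $J>n(p-2)$. An upper bound on $K$ shows that $J>n(p-2)$ forces $K/J<1/(p-1)$, which means that the crossing is downwards. The upper bound is of Hardy type and needs $n\ge3$.

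For Theorem \ref{thm:2}(1), a bounded number of steps keeps the density of the cavity field away from zero near the singularities of $h$. Stability then bounds $\cD(\Sigma)$. For spheres, the role of the integrability of $|x|^{-2}$ can already be seen in the stability formula of \cite{FNR}.

\subsection{Examples}

\begin{example}
For $\Sigma=S^{n-1}$ with $n\geq2$ we have $h(x)=|x|$ and $|\nabla^2h|^2=(n-1)/|x|^2$. Hence $\cD<\infty$ exactly when $n\ge3$.
\end{example}

\begin{example}
Embed real or complex projective space in the traceless symmetric or Hermitian $k\times k$ matrices, $k\ge2$, by sending a line to the normalized traceless part of its projector. Then $h$ is a multiple of the top eigenvalue $\lambda_1$. In the real case $\cD=\infty$ by Theorem \ref{thm:2}(3). In the complex case $h$ is smooth off the set $\{\lambda_1=\lambda_2\}$, which has codimension three, and $|\nabla^2h|\le C/(\lambda_1-\lambda_2)$. The eigenvalue Jacobian contains the factor $(\lambda_1-\lambda_2)^2$, so $\cD<\infty$. For large $p$, the 1RSB formula for $\GS$ is therefore exact for complex projective spins and false for real ones.
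\end{example}

Heisenberg spins also describe product states of qubits. The quantum $p$-spin glass on $N$ qubits is
\[
\widehat H_N=\binom Np^{-1/2}\sum_{i_1<\dots<i_p}\ \sum_{a_1,\dots,a_p\le3}\widehat g_{i_1\dots i_p}^{\,a_1\dots a_p}\,\mathsf S_{i_1}^{a_1}\cdots\mathsf S_{i_p}^{a_p},
\]
with Pauli matrices $\mathsf S_i^a$ and independent standard Gaussian coefficients. Anschuetz, Gamarnik and Kiani \cite{AGK} showed that its maximal energy over product states, divided by $\sqrt N$, is $(1+o_p(1))\sqrt{2\log p}$, and they asked for the value at fixed $p$. Bhattacharya \cite{Bh} expressed that value by a Parisi-type variational formula. Theorem \ref{thm:1} evaluates it.

\begin{corollary}
Let $p\ge3$ and let $g$ be a standard Gaussian variable. Then
\[
\lim_{N\to\infty}\frac1{\sqrt N}\,\E\max_{\phi\ \mathrm{product}}\langle\phi|\widehat H_N|\phi\rangle
=\sqrt p\,\inf_{a>0}\Big\{\frac a{2p}+\frac1a\log\big(2\,\E(a+g)_+^2\big)\Big\}.
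\]
\end{corollary}

\begin{proof}
As a function of the Bloch vectors $\sigma\in(S^2)^N$, the process $\sqrt N\langle\phi|\widehat H_N|\phi\rangle$ has the law of $1+o(1)$ times the part of $H_N$ in which $i_1,\dots,i_p$ are distinct. The increments of the remaining part have variance at most $C\max_i|\sigma_i-\sigma_i'|^2$. By Dudley's entropy bound, its expected supremum norm is $O(\sqrt N)$. So the limit is $\GS=\GS_1$ for $S^2$. In $\R^3$, $\E e^{a|z|}=2e^{a^2/2}\,\E(a+g)_+^2$.
\end{proof}

For $p=3$ the value is about $2.57$.

\section{Characterization of the Parisi measure}\label{sec:3}

In this section $\Sigma$ is any spin space. The arguments adapt to $\R^n$ standard ones for Ising spins \cite{AC15,AC17,JT,Z1}.

\subsection{The Parisi PDE}

Let $\psi:\R^n\to\R$ be convex and $1$-Lipschitz, and let $\alpha$ be a step function on $[0,T)$. Throughout, step functions are nonnegative, nondecreasing and right-continuous, with finitely many steps. Let $\Phi=\Phi^\alpha$ solve
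\[
\partial_s\Phi+\tfrac12\big(\Delta\Phi+\alpha(s)|\nabla\Phi|^2\big)=0,\qquad\Phi(T,\cdot)=\psi .
\]
If $\alpha=m$ on $[s,s')$, this means that
\begin{equation}\label{eq:CH}
\Phi(s,x)=\frac1m\log\E\exp m\Phi\big(s',x+\sqrt{s'-s}\,z\big),
\end{equation}
read as a plain expectation when $m=0$. Each $\Phi(s,\cdot)$ is convex and $1$-Lipschitz. Its spatial derivatives of positive order are bounded for $s$ away from $T$, and up to $T$ when $\psi=\varphi$.

Let $B$ be a standard Brownian motion in $\R^n$, and let $dX_s=\alpha(s)\nabla\Phi(s,X_s)ds+dB_s$ with $X_0=0$. By Girsanov's theorem, the law of $X$ on $[0,s]$ has density
\begin{equation}\label{eq:Gir}
\exp\int_{[0,s)}\big(\Phi(s,B_s)-\Phi(\tau,B_\tau)\big)\,d\alpha(\tau)
\end{equation}
with respect to that of $B$, where $d\alpha$ has mass $\alpha(0)$ at $0$. By It\^o's formula, $\nabla\Phi(s,X_s)$ is a martingale with differential $\nabla^2\Phi\,dB$. Its terminal value is $\nabla\psi(X_T)$. We set
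\begin{equation}\label{eq:Gamma}
\Gamma(s)=\E|\nabla\Phi(s,X_s)|^2,\qquad\text{so that}\qquad\Gamma'(s)=\E|\nabla^2\Phi(s,X_s)|^2 .
\end{equation}
By \eqref{eq:CH} and \eqref{eq:Gir}, $\Gamma$ is jointly continuous in $s$, $T$ and the heights and locations of the steps. The same holds for $\Gamma'$ when $\psi=\varphi$. If $\psi$ is $\varphi$ or $h$, then $\Gamma(0)=0$ by the symmetry of $\Sigma$. Where $\alpha=0$, the process $\nabla^2\Phi(s,X_s)$ is a martingale, so $\Gamma$ is convex there.

It\^o's formula also gives the control representation
\begin{equation}\label{eq:control}
\Phi(s,x)=\max_b\ \E\Big[\psi\Big(x+\int_s^T\alpha b\,d\tau+B_T-B_s\Big)-\frac12\int_s^T\alpha|b|^2d\tau\Big],
\end{equation}
over progressively measurable $b$ with $|b|\le1$. At $(0,0)$ the maximum is attained by $b_\tau=\nabla\Phi(\tau,X_\tau)$. Use this same control for another step function $\tilde\alpha$. Convexity gives $\psi(X_T+y)\ge\psi(X_T)+b_T\cdot y$, and $\E\,b_T\cdot b_s=\Gamma(s)$. Hence
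\begin{equation}\label{eq:tangent}
\Phi^{\tilde\alpha}(0,0)\ge\Phi^\alpha(0,0)+\frac12\int_0^T(\tilde\alpha-\alpha)\,\Gamma^\alpha\,ds .
\end{equation}

\subsection{Positive temperature}

For a finitely supported probability measure $\mu$ on $[0,1]$, take $\psi=\varphi$, $T=\xi'(1)$ and $\alpha(\xi'(u))=\mu([0,u])$. Define
\begin{gather}
\cP_\beta(\mu)=\Phi(0,0)-\frac12\int_0^1\mu([0,u])\,u\,\xi''(u)\,du,\label{eq:P}\\
f_\mu(u)=\frac12\int_0^{\xi'(u)}\Gamma(s)\,ds-\frac12\theta(u),\qquad
f_\mu'(u)=\frac{\xi''(u)}2\big(\Gamma(\xi'(u))-u\big).\label{eq:f}
\end{gather}
Applying \eqref{eq:tangent} in both directions and using Fubini's theorem, we get
\begin{equation}\label{eq:two}
\int f_\mu\,d(\mu-\nu)\le\cP_\beta(\nu)-\cP_\beta(\mu)\le\int f_\nu\,d(\mu-\nu).
\end{equation}
The functions $f_\mu$ are uniformly Lipschitz. So $\cP_\beta$ extends continuously to all probability measures on $[0,1]$, and the first inequality in \eqref{eq:two} holds for every $\nu$. The Parisi formula is
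\begin{equation}\label{eq:Parisi}
F(\beta)=\min_\mu\cP_\beta(\mu).
\end{equation}

This is a special case of \cite[Theorems 1.1 and 1.2]{CM}. Those theorems apply to compactly supported spins with covariance $N\widehat\xi(\text{overlap matrix})$, where $\widehat\xi$ is convex on positive semidefinite matrices. They show that the limit free energy exists and is the minimum of the matrix Parisi functional over bounded increasing paths $A$ of such matrices. (Their self-overlap correction is a constant here.) That functional involves $A$ only through $\nabla\widehat\xi(A)$ and $A\cdot\nabla\widehat\xi(A)-\widehat\xi(A)$. For $\widehat\xi=\xi\circ\tr$ these are $\xi'(\tr A)\,\mathrm{Id}$ and $\theta(\tr A)$, so it equals $\cP_\beta$ at the law of $\tr A$. If this law lives on $[0,M]$ with $M>1$, then \eqref{eq:P} holds up to an additive constant with $M$ in place of $1$. Since $\Gamma\le1$, every $f_\mu$ decreases on $[1,M]$, and by \eqref{eq:two} moving the mass of $(1,M]$ to $1$ does not increase the functional. For $S^2$, a reduction to a scalar formula is also carried out in \cite{Bh}.

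\begin{proposition}\label{prop:crit}
Let $\mu$ be finitely supported.
\begin{enumerate}
\item $\mu$ is a Parisi measure if and only if each of its atoms maximizes $f_\mu$. In that case every atom $q>0$ satisfies $q<1$ and $\xi''(q)\Gamma'(\xi'(q))\le1$.
\item Suppose that $\mu$ is a Parisi measure and that, for some $q>0$, all maximizers of $f_\mu$ lie in $\{0,q\}$. Then $\mu$ is the only Parisi measure.
\item With $f=f_{\mu_{m,q}}$, we have $\partial_mP_\beta(m,q)=f(q)$ and $\partial_qP_\beta(m,q)=-(1-m)f'(q)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Sufficiency in (1) is the first inequality in \eqref{eq:two}. For necessity, use the second with $\nu=(1-\epsilon)\mu+\epsilon\delta_u$ and let $\epsilon\to0$. As $|\nabla\varphi|<1$, we have $f_\mu'(1)<0$. So a positive atom is interior, and $f_\mu'(q)=0\ge f_\mu''(q)$ gives the stated bound. Part (3) follows from \eqref{eq:two} and the continuity of $\Gamma$.

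In (2), every Parisi measure is supported on $\{0,q\}$ by \eqref{eq:two}. The function $P_\beta(\cdot,q)$ is convex, again by \eqref{eq:two}. If it had two minimizers, then by \eqref{eq:Pmq} the function $\log\E e^{m\varphi(\sqrt tz)}$ would be quadratic on an interval of $m$. The variable $\varphi(\sqrt tz)$ would then be Gaussian. But it is nonnegative, by Jensen's inequality, and it is not constant.
\end{proof}

\subsection{Zero temperature}

Let $\xi_0(u)=u^p$. For a step function $\gamma$ on $[0,1)$, take $\psi=h$, $T=p$ and $\alpha(\xi_0'(u))=\gamma(u)$. Define
\begin{equation}\label{eq:Q}
\cQ(\gamma)=\Phi(0,0)-\frac12\int_0^1\gamma(u)\,u\,\xi_0''(u)\,du,
\end{equation}
and define $f_\gamma$ by \eqref{eq:f} with $\beta=1$. Then \eqref{eq:tangent} reads
\begin{equation}\label{eq:tangent0}
\cQ(\tilde\gamma)\ge\cQ(\gamma)+\int_0^1(\tilde\gamma-\gamma)f_\gamma'\,du .
\end{equation}
For the constant function $\gamma=a/\sqrt p$, the value $\cQ(\gamma)$ is $\sqrt p$ times the expression in braces in \eqref{eq:GS1}.

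Put $c=\int_s^p\alpha$. In \eqref{eq:control}, take for $b$ a constant maximizer of $x\cdot\sigma$ to get a lower bound, and use $|b|-|b|^2/2\le1/2$ to get an upper bound. This gives
\begin{equation}\label{eq:sandwich}
0\le\Phi(s,x)-h(x)-\frac c2\le\sqrt{n(p-s)} .
\end{equation}
In particular,
\begin{equation}\label{eq:coercive}
\cQ(\gamma)\ge\frac12\int_0^1\gamma(u)(1-u)\xi_0''(u)\,du .
\end{equation}
It follows that $\cQ$ has a minimizer among the constants $\gamma\ge0$, and the minimum is $\GS_1$.

Let $\Phi_\mu$ be the solution attached to $\mu$ at inverse temperature $\beta$, and let $\gamma=\beta\mu([0,\cdot])$. The function $\beta^{-1}\Phi_\mu(\beta^2s,\beta x)$ solves the same PDE as the zero temperature solution $\Phi_\gamma$, with terminal condition $\beta^{-1}\varphi(\beta x)$. Balls of radius $\epsilon\le1$ in $\Sigma$ have measure at least $c_0\epsilon^d$, so $h(x)-C\log(2+|x|)\le\varphi(x)\le h(x)$. By \eqref{eq:control} and $\gamma\le\beta$, we have for $\beta\ge2$
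\begin{equation}\label{eq:compare}
\sup_{s\le p,\ |x|\le1}\big|\beta^{-1}\Phi_\mu(\beta^2s,\beta x)-\Phi_\gamma(s,x)\big|\le\frac{C\log\beta}\beta,\qquad
\Big|\frac{\cP_\beta(\mu)}\beta-\cQ(\gamma)\Big|\le\frac{C\log\beta}\beta .
\end{equation}
The injective norm of the coupling tensor has mean $O(\sqrt N)$. Hence moving every spin by at most $\epsilon$ changes $H_N$ by at most a random variable of mean $C\epsilon N$. Integrating over such a neighborhood of a maximizer shows that all limit points of $N^{-1}\E\max H_N$ lie between $F(\beta)/\beta$ and $F(\beta)/\beta+C\epsilon-\beta^{-1}\log(c_0\epsilon^d)$. With \eqref{eq:Parisi} and \eqref{eq:compare}, this gives
\begin{equation}\label{eq:GS}
\GS=\lim_{\beta\to\infty}F(\beta)/\beta=\inf_\gamma\cQ(\gamma).
\end{equation}

\section{Proof of Theorem \ref{thm:1}}\label{sec:4}

In this section $\Sigma=S^{n-1}$. We identify radial functions with functions of $r=|x|$. Since $\Delta e^\varphi=e^\varphi$, we have $\Delta\varphi=1-|\nabla\varphi|^2$.

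\subsection{Proof of replica symmetry}

For $\mu_{m,q}$ and $s\le t=\xi'(q)$, differentiating \eqref{eq:CH} gives
\begin{equation}\label{eq:Hess}
\nabla^2\Phi(s,X_s)=\E[\nabla^2\varphi(X_t)\mid X_s]+m\Cov(\nabla\varphi(X_t)\mid X_s).
\end{equation}
For $s\ge t$ we have $\nabla\Phi(s,\cdot)=\nabla\varphi$. In both cases $\nabla^2\Phi$ is positive semidefinite with trace at most $1$. Thus $\Gamma'\le1$, and
\begin{equation}\label{eq:Gbound}
0<\Gamma(s)\le s,\qquad\Gamma(s)<1\qquad(s>0).
\end{equation}
Let $\Gamma_0(s)=\E\big[(|\nabla\varphi|^2e^{\varphi})(\sqrt sz)\big]e^{-s/2}$ be the function $\Gamma$ of $\delta_0$. By It\^o's formula, $\int_0^s\Gamma_0=\Lambda(s)$. Hence $0<\Lambda(s)\le\min(s,s^2)$, so the minimum in \eqref{eq:beta1} exists and is positive. With $s=\xi'(u)$,
\[
2f_{\delta_0}(u)=\Lambda(s)-\frac{p-1}p\,(p\beta^2)^{-\frac1{p-1}}s^{\frac p{p-1}},
\]
and this expression has negative derivative for $u\ge1$. There are therefore three cases.
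\begin{itemize}
\item If $\beta<\beta_1$, then $f_{\delta_0}<0$ on $(0,1]$.
\item If $\beta=\beta_1$, then $f_{\delta_0}\le0$, and $f_{\delta_0}(q_1)=f_{\delta_0}'(q_1)=0$ for some $q_1\in(0,1)$.
\item If $\beta>\beta_1$, then $f_{\delta_0}(u)>0$ for some $u\in(0,1)$.
\end{itemize}
By Proposition \ref{prop:crit}, this proves the statement about $\delta_0$ in Theorem \ref{thm:1}, except for uniqueness at $\beta_1$. That is proved below, separately for $n\ge3$ and $n=2$. The next lemma supplies the candidate for $\beta>\beta_1$.

\begin{lemma}\label{lem:interior}
If $\beta>\beta_1$, every minimizer $(m,q)$ of $P_\beta$ on $[0,1]^2$ lies in $(0,1)^2$, and $f=f_{\mu_{m,q}}$ satisfies $f(q)=f'(q)=0$.
\end{lemma}

\begin{proof}
We use Proposition \ref{prop:crit}(3). For some $u$ we have $\partial_mP_\beta(1,u)=f_{\delta_0}(u)>0$, so the minimum is smaller than $\cP_\beta(\delta_0)$. Hence $m<1$ and $q>0$. Since $f'(1)<0$, also $q<1$, and so $\Gamma(t)=q$. If $m=0$, then $\Gamma$ is convex on $[0,t]$. This gives $\int_0^t\Gamma\le tq/2<(1-1/p)tq=\theta(q)$, that is, $\partial_mP_\beta(0,q)<0$. So $m>0$, and $f(q)=0$.
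\end{proof}

\subsection{Proof of one-step replica symmetry breaking for $n\ge3$}

For $\mu_{m,q}$ with $m>0$, define
\begin{equation}\label{eq:JKL}
J(s)=m^2s\,\Gamma(s),\qquad K(s)=m^2s^2\,\Gamma'(s),\qquad L(s)=J(s)-m^2\int_0^s\Gamma .
\end{equation}
Then
\begin{equation}\label{eq:ODE}
sJ'=J+K,\qquad sL'=K,\qquad J(0)=L(0)=0 .
\end{equation}
The main step is the following proposition. It implies that every critical point of $P_\beta$ in $(0,1)^2$ is a Parisi measure.

\begin{proposition}\label{prop:main}
Let $n,p\ge3$, $m\in(0,1]$ and $q\in(0,1)$. Suppose that $f=f_{\mu_{m,q}}$ satisfies $f(q)=f'(q)=0$. Then $f<0$ on $(0,1]\setminus\{q\}$. Moreover, $K(t)<J(t)/(p-1)$ and $f''(q)<0$.
\end{proposition}

Its proof uses three lemmas, which are proved at the end of this subsection. Call a smooth, radial, Lipschitz, nonconstant function $U$ on $\R^n$ \emph{admissible} if its radial derivative $v$ satisfies
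\begin{equation}\label{eq:adm}
0\le v'(r)\le\frac{n-1}{2r^2},\qquad\frac{v(r)}r\ \text{ is nonincreasing}.
\end{equation}
Smoothness gives $v(0)=0$. Admissibility is preserved by the dilations $U\mapsto U(c\,\cdot)$, $c>0$.

\begin{lemma}\label{lem:shape}
Let $n\ge3$ and $\mu=\mu_{m,q}$ with $m,q>0$. For every $s\in(0,\xi'(1)]$, the function $U(x)=m\Phi(s,\sqrt sx)$ is admissible. The density of $X_s/\sqrt s$ is proportional to $\exp(\widetilde U(x)-|x|^2/2)$, where $\widetilde U$ is smooth, radial and Lipschitz. For $s\le t$ one can take $\widetilde U=U$. For $s>t$, the difference $\widetilde U-U$ is nondecreasing in $r$.
\end{lemma}

For this $U$, the quantities in \eqref{eq:JKL} are $J=\E|\nabla U(Y)|^2$ and $K=\E|\nabla^2U(Y)|^2$, where $Y=X_s/\sqrt s$. To compare them, let
\[
\chi(w)=\frac{4(1-w)^2(2+w)}{3w(2-w)}=\frac43\Big(\frac1w+\frac2{2-w}-2-w\Big).
\]
This is a decreasing bijection from $(0,1]$ to $[0,\infty)$.

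\begin{lemma}\label{lem:ineq}
Let $n\ge3$ and let $U$ be admissible. Let $Y$ have density proportional to $\exp(\widetilde U(x)-|x|^2/2)$, with $\widetilde U$ smooth, radial and Lipschitz. Put $J=\E|\nabla U(Y)|^2$ and $K=\E|\nabla^2U(Y)|^2$.
\begin{enumerate}
\item If $\widetilde U-U$ is nondecreasing in $r$ and $J\ge n$, then $\dfrac KJ\le\dfrac n{n+J}$.
\item If $\widetilde U=U$, then $\dfrac{2K}{J+K}\ge\chi^{-1}(J/n)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:G}
The function $G(x)=\frac12\int_0^x\chi^{-1}$ satisfies $G(x)>x/(2+\max(x,1))$ for all $x>0$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:main}]
The hypotheses say that $\Gamma(t)=q$ and $\int_0^t\Gamma=\theta(q)=(1-1/p)tq$. Hence $L(t)=J(t)/p$.

By \eqref{eq:ODE}, Lemma \ref{lem:shape} and Lemma \ref{lem:ineq}(2), we have $L'\ge\frac12\chi^{-1}(J/n)J'$ on $(0,t]$. Therefore $L\ge nG(J/n)$ there. Let $s\in(0,t]$ be any zero of $L-J/p$, and put $x=J(s)/n$. By Lemma \ref{lem:G},
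\[
\frac1p\ge\frac{G(x)}x>\frac1{2+\max(x,1)} .
\]
As $p\ge3$, this forces $x>p-2\ge1$. Lemma \ref{lem:ineq}(1) now gives
\begin{equation}\label{eq:stable}
\frac{s\Gamma'(s)}{\Gamma(s)}=\frac{K(s)}{J(s)}\le\frac1{1+x}<\frac1{p-1}.
\end{equation}
By \eqref{eq:ODE}, this means that $(L-J/p)'(s)<0$.

So $L-J/p$ is strictly decreasing near each of its zeros in $(0,t]$. It vanishes at $t$, and must therefore be positive on $(0,t)$. Positivity says that $\int_0^s\Gamma<(1-1/p)s\Gamma(s)$. Hence $s^{-p/(p-1)}\int_0^s\Gamma$ is strictly increasing on $(0,t]$. For $0<u<q$ and $s=\xi'(u)$, we obtain
\begin{equation}\label{eq:below}
\int_0^s\Gamma<(s/t)^{\frac p{p-1}}\,\theta(q)=\theta(u),\qquad\text{that is,}\qquad f(u)<0 .
\end{equation}

For $s\ge t$ we have $J(s)\ge J(t)>n(p-2)$. By Lemmas \ref{lem:shape} and \ref{lem:ineq}(1), \eqref{eq:stable} holds for all such $s$. Integrating it gives $\Gamma(\xi'(u))<q\,(\xi'(u)/t)^{1/(p-1)}=u$ for $u>q$. So $f$ is strictly decreasing on $[q,1]$. Finally, $\xi''(q)\Gamma'(t)=(p-1)K(t)/J(t)<1$, which gives $f''(q)<0$.
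\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(1)]
Apply Proposition \ref{prop:main} to $(1,q_1)$ when $\beta=\beta_1$, and to the pair from Lemma \ref{lem:interior} when $\beta>\beta_1$. By Proposition \ref{prop:crit}, the Parisi measure is unique and has the stated form.

Next we show that, for $\beta>\beta_1$, the Hessian of $P_\beta$ at $(m,q)$ is positive definite. By \eqref{eq:two},
\[
P_\beta(m',q')-P_\beta(m,q)\ge-(1-m')f(q').
\]
So the Hessian form at a vector $(a,b)$ is at least $(1-m)|f''(q)|b^2$, and it suffices to prove $\partial_m^2P_\beta>0$. Take $U$, $Y$, $J$ and $K$ at time $t$. Differentiating \eqref{eq:Pmq} twice and using $\partial_mP_\beta=0$, we get
\[
m^3\partial_m^2P_\beta=\Var U(Y)-m^2\theta(q)=\Var U(Y)-(1-1/p)J .
\]
The operator $\mathcal L=\Delta+(\nabla U-x)\cdot\nabla$ is symmetric for the law of $Y$. Integration by parts and the convexity of $U$ give
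\[
J=-\Cov(U,\mathcal LU),\qquad\E(\mathcal LU)^2=K+\E\big[\nabla U\cdot(\mathrm{Id}-\nabla^2U)\nabla U\big]\le K+J .
\]
By Cauchy--Schwarz and Proposition \ref{prop:main}, $\Var U\ge J^2/(J+K)>(1-1/p)J$, as required.

The function \eqref{eq:Pmq} is analytic for $\beta,m,q>0$. The implicit function theorem therefore gives a local analytic branch of critical points in $(0,1)^2$. By Propositions \ref{prop:main} and \ref{prop:crit}, each of them is the unique Parisi measure. So $m$, $q$ and $F$ are analytic on $(\beta_1,\infty)$. Since $F=\beta^2/2$ up to $\beta_1$ and $F<\beta^2/2$ afterwards, $F$ is singular at $\beta_1$.

It remains to compute $\GS$. Let $\beta\to\infty$, and let $\gamma$ equal $y=\beta m$ on $[0,q)$ and $\beta$ on $[q,1)$. By \eqref{eq:compare} and \eqref{eq:GS}, $\cQ(\gamma)\to\GS$. Then \eqref{eq:coercive} forces $q\to1$. Put $\kappa=q^{(p-1)/2}$. The lower bound in \eqref{eq:sandwich} at time $p\kappa^2$ gives
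\[
\cQ(\gamma)\ge\frac1y\log\E e^{y\kappa\sqrt p\,h(z)}-\frac{p-1}2\,yq^p\ge\kappa\,\cQ(\kappa y)\ge\kappa\,\GS_1 .
\]
Thus $\GS\ge\GS_1$. The reverse inequality is contained in \eqref{eq:GS}.
\end{proof}

We now prove the three lemmas.

\begin{proof}[Proof of Lemma \ref{lem:ineq}]
Let $v$ and $\tilde v$ be the radial derivatives of $U$ and $\widetilde U$, evaluated at $r=|Y|$. Put $k=(\E[v^2/r^2])^{1/2}$. Then
\[
J=\E v^2,\qquad K=\E v'^2+(n-1)k^2 .
\]
Integration by parts gives
\begin{equation}\label{eq:ibp}
\E[(r-\tilde v)\eta]=\E\big[\eta'+(n-1)\eta/r\big]
\end{equation}
for the two test functions $\eta$ used below. For both, $\eta=O(1/r)$ and $\eta'=O(1/r^2)$ at $0$. Since $n\ge3$, all terms are integrable and there is no boundary term.

(1) Take $\eta=(r+v)/r^2$. Since $\tilde v\ge v\ge0$,
\[
1-k^2\ge\E\Big[\frac{n-2}{r^2}+\frac{v'}{r^2}+\frac{(n-3)v}{r^3}\Big]\ge(n-2)\,\E\frac1{r^2}+\frac2{n-1}\E v'^2 .
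\]
The last step uses $1/r^2\ge2v'/(n-1)$. As $v^2$ increases and $r^{-2}$ decreases, Chebyshev's association inequality gives $k^2\le J\,\E r^{-2}$. Hence
\[
1\ge\Big(1+\frac{n-2}J\Big)k^2+\frac2{n-1}\E v'^2 .
\]
For $J\ge n$ we have $1+\frac{n-2}J\ge(n-1)(\frac1n+\frac1J)$ and $\frac2{n-1}\ge\frac1n+\frac1J$. So $1\ge K(\frac1n+\frac1J)$, which is the claim.

(2) Take $\eta=v^2/r$. Then \eqref{eq:ibp} reads
\[
J-\E\Big[v^2\cdot\frac vr\Big]=2\,\E\frac{vv'}r+(n-2)k^2 .
\]
As $v/r$ is nonincreasing, $\E[v^2\cdot v/r]\le J\,\E[v/r]\le Jk$. Let $0<w<1$. From $\E(v'-wv/r)^2\ge0$ we obtain
\begin{align*}
K&\ge w\big(J(1-k)-(n-2)k^2\big)-w^2k^2+(n-1)k^2\\
&=wJ-wJk+(1-w)(n-1+w)k^2\\
&\ge wJ-\frac{w^2J^2}{4(1-w)(n-1+w)} .
\end{align*}
Choose $w=2K/(J+K)$; if this is at least $1$, there is nothing to prove. Then $K/J=w/(2-w)$, and the last inequality becomes
\[
J\ge\frac{4(1-w)^2(n-1+w)}{w(2-w)} .
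\]
Since $(n-1+w)/n\ge(2+w)/3$, we get $J/n\ge\chi(w)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:G}]
We have $2G(1)=\int_0^1\min(1,\chi(w))\,dw$, and
\[
\chi(\tfrac12)=\tfrac{10}9,\qquad\chi(0.53)<0.96,\qquad\int_{1/2}^1\chi=\frac43\Big(\log\frac92-\frac{11}8\Big)>0.172,
\]
because $\log(9/2)>1.504$. Therefore
\[
2G(1)>0.5+0.172-\frac{0.03}9>0.668>\frac23 .
\]
Since $G$ is concave and $G(0)=0$, this proves the claim for $x\le1$. For $x\ge1$, let $w=4/(2+x)^2\le4/9$. Then
\[
\chi(w)\ge\frac43\Big(\frac1w-1-w\Big)\ge\frac{(2+x)^2}3-\frac{52}{27}=x+\frac{x^2+x+4}3-\frac{52}{27}>x .
\]
Thus $G'(x)>w/2=2/(2+x)^2$, which is the derivative of $x/(2+x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
Put $Z=e^\varphi$. Up to a constant and a dilation, $U$ equals
\[
U_\tau(x)=\log\E Z(x+\sqrt\tau z)^m,\qquad\tau=(t-s)_+ .
\]
This function is convex and unbounded, so $v'\ge0$ and $U$ is not constant. Steps 1 and 2 check the other two conditions in \eqref{eq:adm}.

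\emph{Step 1: $U_\tau$ is concave in $r^2$.} Let $(a_k)$ be a positive sequence with $a_{k+1}/a_k$ nonincreasing. Then $\sum_ka_k\lambda^k/k!$ is log-concave in $\lambda\ge0$. Indeed, its logarithmic derivative is the mean of $a_{k+1}/a_k$ under weights proportional to $a_k\lambda^k/k!$, and these weights increase stochastically with $\lambda$.

This applies to $Z=\sum_k(r^2/4)^k/(k!\,(n/2)_k)$, where $(\cdot)_k$ is the rising factorial. So $Z^m=\exp\zeta(r^2/2)$ with $\zeta$ concave, which settles $\tau=0$. For $\tau>0$, the Poisson representation of the noncentral chi-square law gives
\[
e^{U_\tau}=e^{-\lambda}\sum_ka_k\frac{\lambda^k}{k!},\qquad\lambda=\frac{r^2}{2\tau},\qquad
a_k=\frac{\int_0^\infty y^{k+n/2-1}e^{-W(y)}dy}{\int_0^\infty y^{k+n/2-1}e^{-y}dy},
\]
where $W(y)=y-\zeta(\tau y)$ is convex. Integration by parts shows that $a_k/a_{k+1}$ is the mean of $W'$ under the density proportional to $y^{k+n/2}e^{-W(y)}$. This mean is nondecreasing in $k$, so the previous paragraph applies.

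\emph{Step 2: $r^{(n-1)/2}e^{U_\tau}$ is log-concave on $(0,\infty)$.} This is the upper bound on $v'$. Put $c=(n-1)(n-3)/4\ge0$. The function $A=r^{(n-1)/2}Z$ solves $A''=(1+c/r^2)A$. Differentiating the Riccati equation for $(\log A)'$ gives
\[
\big(A^2(\log A)''\big)'=-2cA^2/r^3\le0 .
\]
Also $(\log A)''=\varphi''-(n-1)/(2r^2)$ is negative near $0$. So $A$ is log-concave, and so is $A_m=r^{(n-1)/2}Z^m=A^mr^{(1-m)(n-1)/2}$.

Let $b$ be a one-dimensional Brownian motion. Girsanov's theorem for the Bessel process gives
\[
r^{\frac{n-1}2}e^{U_\tau(r)}=\E\Big[A_m(r+b_\tau)\exp\Big(-\frac c2\int_0^\tau\frac{d\ell}{(r+b_\ell)^2}\Big);\ \min_{\ell\le\tau}(r+b_\ell)>0\Big].
\]
Replace the integral by a Riemann sum, and the minimum by the minimum over the same grid. The integrand is then jointly log-concave in $r$ and the grid values of $b$. By Pr\'ekopa's theorem its expectation is log-concave in $r$, and dominated convergence gives the claim. This is the argument of Brascamp and Lieb \cite{BL} for diffusions with a convex potential.

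\emph{Step 3: the law of $X_s$.} For $s\le t$ the claim is \eqref{eq:Gir}. Let $s>t$. Put $R=Z^{m-1}$, $\lambda=t/s$ and $\tau'=t(s-t)/s$. By \eqref{eq:Gir}, the density of $X_s$ relative to the law of $B_s$ is proportional to
\[
Z(x)\,\E[R(B_t)\mid B_s=x]=Z(x)^m\cdot\frac{R(\lambda x)}{R(x)}\cdot\frac{\E R(\lambda x+\sqrt{\tau'}z)}{R(\lambda x)} .
\]
Its logarithm is smooth, radial and Lipschitz. We must show that the last two factors are nondecreasing in $r$. The first is $\exp\{(1-m)(\varphi(r)-\varphi(\lambda r))\}$, which is nondecreasing because $\varphi'(r)\ge\lambda\varphi'(\lambda r)$. For the second, let $\Xi$ be Brownian motion with drift $\nabla\log R$, started at $y$. By Girsanov's theorem,
\[
\frac{\E R(y+\sqrt{\tau'}z)}{R(y)}=\E\exp\int_0^{\tau'}V(\Xi_\ell)\,d\ell,\qquad
V=\frac{\Delta R}{2R}=\frac{1-m}2\big((2-m)|\nabla\varphi|^2-1\big).
\]
The function $V$ is nondecreasing in $r$. The process $|\Xi|$ is a one-dimensional diffusion, so two copies with ordered starting points can be coupled to stay ordered. Hence the right side is nondecreasing in $|y|$.
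\end{proof}

\subsection{Proof of one-step replica symmetry breaking near $\beta_1$ for $n=2$}

The next lemma plays the role of the convexity lemma of \cite{Z1}. After it we follow the continuity argument of that paper.

\begin{lemma}\label{lem:zeros}
Let $n=2$, $c>0$ and $\vartheta\in(0,1)$. Then $\Gamma_0(s)-cs^\vartheta$ has at most two zeros in $(0,\infty)$, counted with multiplicity.
\end{lemma}

\begin{proof}
In terms of modified Bessel functions, $e^\varphi=I_0$ and $\varphi'=I_1/I_0$. Termwise integration gives $\int_0^\infty r^{\vartheta+1}I_\vartheta(r)e^{-r^2/2s}dr=s^{\vartheta+1}e^{s/2}$. Hence
\[
se^{s/2}\big(\Gamma_0(s)-cs^\vartheta\big)=\int_0^\infty\Big(\frac{I_1^2}{r^\vartheta I_0I_\vartheta}-c\Big)r^{\vartheta+1}I_\vartheta\,e^{-r^2/2s}\,dr .
\]
This is a Laplace transform in the variable $1/s$. By the rule of signs \cite[Part V, Problem 80]{PS}, its number of zeros, with multiplicity, is at most the number of sign changes of the bracket. It therefore suffices to show that $\log(I_1/I_\nu)$ is strictly concave in $x=\log r$ for $0\le\nu<1$.

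Let primes denote derivatives in $x$, and put $w_\nu=(\log I_\nu)'$ and $\omega=w_1-w_\nu$. The series of $I_\nu$ has positive coefficients, so $w_\nu'>0$. Bessel's equation reads $w_\nu'+w_\nu^2=e^{2x}+\nu^2$. It gives
\[
(I_1I_\nu\,\omega)'=(1-\nu^2)I_1I_\nu,\qquad(I_1I_\nu\,\omega')'=-I_1I_\nu\,\omega\,(w_1+w_\nu)' .
\]
Both products on the left vanish as $x\to-\infty$. The first identity gives $\omega>0$, and the second then gives $\omega'<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(2)]
At $\beta=\beta_1$, let $D(u)=\Gamma_0(\xi'(u))-u$. It vanishes at $q_1$ and, by Rolle's theorem for $f_{\delta_0}$, at some $q_0\in(0,q_1)$. By Lemma \ref{lem:zeros} with $\vartheta=1/(p-1)$, these zeros are simple and there is no other positive zero. Also $D(0)=0$ and $D'(0)=-1$. So $D$ has the signs $-,+,-$ on $(0,1]$, and $f_{\delta_0}<0$ off $\{0,q_1\}$. Proposition \ref{prop:crit}(2) gives uniqueness at $\beta_1$.

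For $\beta>\beta_1$, take $(m,q)$ from Lemma \ref{lem:interior} and let $D_\beta(u)=\Gamma(\xi'(u))-u$. By \eqref{eq:Gbound}, $q=\Gamma(t)\le p\beta^2q^{p-1}$. So $q$ stays away from $0$ as $\beta\downarrow\beta_1$. Every limit point of $(m,q)$ minimizes $P_{\beta_1}$, and hence represents the unique Parisi measure $\delta_0$. Thus $m\to1$, and $D_\beta\to D$ in $C^1([0,1])$.

For $\beta$ close to $\beta_1$, the function $D_\beta$ therefore vanishes at $0$ and at exactly two other points, with the signs $-,+,-$. Since $f(q)=f'(q)=0$, the last zero is $q$, and $f<0$ off $\{0,q\}$. By Proposition \ref{prop:crit}, $\mu_{m,q}$ is the unique Parisi measure.

The statement for large $\beta$ is Theorem \ref{thm:2}(1), because $\cD(S^1)=\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:2}}\label{sec:5}

\subsection{Proof of infinite-step replica symmetry breaking}

\begin{lemma}\label{lem:blowup}
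Suppose that $\cD(\Sigma)=\infty$. Consider a sequence of solutions $\Phi_\ell$ of the Parisi PDE with $T=p$, convex $1$-Lipschitz terminal conditions and step functions $\alpha_\ell$. Let $s_\ell\in[p/2,p)$. Assume that $\alpha_\ell\le M$ on $[0,s_\ell)$, and that $\Phi_\ell(s_\ell,\cdot)-c_\ell\to h$ uniformly on the unit ball for some constants $c_\ell$. Then $\Gamma_\ell'(s_\ell)\to\infty$.
\end{lemma}

\begin{proof}
Write $s=s_\ell$. For $\tau<s$, the representation \eqref{eq:control} on $[\tau,s]$ gives
\[
\Phi_\ell(\tau,y)\le\Phi_\ell(s,x)+|x-y|+Mp+\sqrt{np}.
\]
Condition \eqref{eq:Gir} on $B_s=x$ and apply Jensen's inequality. This shows that the density of $X_s$ on the unit ball is at least some $c(M,n,p)>0$. By \eqref{eq:Gamma},
\[
\Gamma_\ell'(s_\ell)\ge c\int_{|x|<1}|\nabla^2\Phi_\ell(s_\ell,x)|^2dx .
\]
These Hessians converge to $\nabla^2h$ as distributions. If they were bounded in $L^2$ along a subsequence, $\cD(\Sigma)$ would be finite.
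\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}(1)]
Suppose that along a sequence $\beta\to\infty$ there are Parisi measures $\mu$ with a fixed number of support points $q_1<\dots<q_k$. Put $\gamma=\beta\mu([0,\cdot])$, $y_0=0$ and $y_j=\beta\mu([0,q_j])$, so that $y_k=\beta$. After passing to a subsequence, there is $j$ such that $y_{j-1}$ is bounded and $y_j\to\infty$.

By \eqref{eq:compare} and \eqref{eq:GS}, $\cQ(\gamma)$ is bounded. So \eqref{eq:coercive} gives $q_j\to1$. By \eqref{eq:sandwich} and \eqref{eq:compare}, Lemma \ref{lem:blowup} applies to the solutions $\beta^{-1}\Phi_\mu(\beta^2s,\beta x)$ at the times $\xi_0'(q_j)$. In the original variables it gives $\xi''(q_j)\Gamma'(\xi'(q_j))\to\infty$. This contradicts Proposition \ref{prop:crit}(1).

Now fix a step function $\gamma$ at zero temperature. As in \cite{ACZ}, we improve it by adding a step near $1$. Since $\nabla h\in\Sigma$ almost everywhere, $\Gamma(p)=1$. By \eqref{eq:sandwich} and Lemma \ref{lem:blowup}, $\Gamma'(s)\to\infty$ as $s\uparrow p$. Hence $f_\gamma'<0$ on some interval $[u_0,1)$. Let $\gamma_\epsilon=\gamma+\epsilon\mathbf 1_{[u_0,1)}$. By \eqref{eq:tangent0} and the continuity of $\Gamma$ in $\epsilon$,
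\[
\cQ(\gamma_\epsilon)\le\cQ(\gamma)+\epsilon\int_{u_0}^1f_{\gamma_\epsilon}'\,du<\cQ(\gamma)
\]
for small $\epsilon>0$. So $\cQ(\gamma)>\GS$. Taking for $\gamma$ the best constant gives $\GS_1>\GS$.
\end{proof}

\subsection{Proof of one-step replica symmetry breaking at zero temperature}

Assume that $\cD(\Sigma)<\infty$. By Theorem \ref{thm:2}(3), which is proved independently below, $\Sigma$ is connected. It is not a single point, so $d\ge1$.

Consider the Parisi PDE with $\psi=h$, $T=1$ and $\alpha\equiv a>0$. Define $J$, $K$ and $L$ by \eqref{eq:JKL} with $a$ in place of $m$. The following estimates replace Lemma \ref{lem:ineq}.

\begin{lemma}\label{lem:large}
\leavevmode
\begin{enumerate}
\item For every $A$ there is $c_A>0$ such that $L(s)\ge c_AJ(s)$ whenever $sa^2\le A$.
\item There is $C_0=C_0(\Sigma)$ such that, for all $a\ge1$,
\[
L(s)\ge d\log(sa^2)-C_0\quad(0<s\le1),\qquad K(s)\le C_0\quad(0<s<1).
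\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:2}(2)]
Let $\gamma=a/\sqrt p$ minimize $\cQ$ among constants. Since $h$ is homogeneous, rescaling time by $p$ leads to the problem just described, and
\[
f_\gamma(u)=\frac p2\Big(\int_0^{u^{p-1}}\Gamma-\frac{p-1}p\,u^p\Big),\qquad\Gamma(0)=0,\quad\Gamma(1)=1 .
\]
By \eqref{eq:tangent0}, the derivative of $\cQ$ along constants is $f_\gamma(1)$. At $a=0$ the function $\Gamma$ is convex, so this derivative is negative. Hence $a>0$ and $f_\gamma(1)=0$, that is, $L(1)=J(1)/p$.

Choose $A\ge1$ with $d\log A>2C_0$, and let $p>1/c_A$. Let $s\in(0,1]$ be a zero of $L-J/p$. By Lemma \ref{lem:large}(1), $sa^2>A$, and in particular $a\ge1$. By Lemma \ref{lem:large}(2), $J(s)/p=L(s)>C_0\ge\sup K$. So \eqref{eq:ODE} shows that $L-J/p$ is strictly decreasing near $s$. The argument leading to \eqref{eq:below} now gives $f_\gamma\le0$ on $[0,1]$. For every step function $\tilde\gamma$, \eqref{eq:tangent0} and $f_\gamma(0)=f_\gamma(1)=0$ yield
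\[
\cQ(\tilde\gamma)-\cQ(\gamma)\ge-\int_{(0,1)}f_\gamma\,d\tilde\gamma\ge0 .
\]
By \eqref{eq:GS}, $\GS=\cQ(\gamma)=\GS_1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:large}]
Let $Y=X_s/\sqrt s$ and $U(x)=a\Phi(s,\sqrt sx)-a\Phi(0,0)$. By \eqref{eq:Gir}, $Y$ has the density
\[
\rho(x)=(2\pi)^{-n/2}e^{U(x)-|x|^2/2}.
\]
As before, $J=\E|\nabla U(Y)|^2$ and $K=\E|\nabla^2U(Y)|^2$. By It\^o's formula, $L=J-2\E U(Y)$.

(1) If $sa^2\le A$, then $U$ is $\sqrt A$-Lipschitz. Mollifying at a large scale, we can write $U$ as the sum of a function with Hessian at most $\frac12\mathrm{Id}$ and a function bounded in terms of $A$ and $n$. By the Bakry--\'Emery criterion and the Holley--Stroock perturbation principle \cite{BGL}, the law of $Y$ satisfies a Poincar\'e inequality with a constant $C_A$. By symmetry $\E\nabla U(Y)=0$, so $J\le C_AK$. The same holds at all earlier times, and \eqref{eq:ODE} gives $L\ge J/(1+C_A)$.

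(2) Let $a\ge1$. Constants depend only on $\Sigma$. The density of $X_1$ is proportional to $\exp(-\dist(x,a\Sigma)^2/2)$. The set $a\Sigma$ contains the centers of at least $ca^d$ disjoint unit balls. Its intersection with any ball of radius $R\ge1$ is covered by $CR^d$ unit balls. Summing over the integer part of $\dist(x,a\Sigma)$, we obtain
\begin{equation}\label{eq:tube}
\E\dist(X_1,a\Sigma)^4\le C,\qquad\sup_x\mathbb P(|X_1-x|\le R)\le C(R/a)^d\quad(R\ge1).
\end{equation}
Given $X_1$, the process $X$ is a Brownian bridge. So $Y=\sqrt sX_1+\sqrt{1-s}\,z$ with $z$ independent of $X_1$.

We first bound $L$. Convexity of $U$ gives $\rho(y+x)\rho(y-x)\ge\rho(y)^2e^{-|x|^2}$. Together with \eqref{eq:tube} for $R=s^{-1/2}$, this yields
\[
\rho(y)\le C\,\mathbb P(|Y-y|\le1)\le C(sa^2)^{-d/2}.
\]
Integration by parts gives $J=\E|Y+\nabla\log\rho(Y)|^2\ge\E|Y|^2-2n$. Hence
\[
L=J-\E|Y|^2-2\E\log\rho(Y)-n\log(2\pi)\ge d\log(sa^2)-C .
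\]

We now bound $K$. By homogeneity, $\int_{|x|<R}|\nabla^2h|^2=R^{n-2}\cD(\Sigma)$. So we may differentiate \eqref{eq:CH} twice, as in \eqref{eq:Hess}, to get
\begin{equation}\label{eq:Hess0}
a\nabla^2\Phi(s,X_s)=\E[\nabla^2h(X_1/a)\mid X_s]+\Cov(a\nabla h(X_1)\mid X_s).
\end{equation}
On a small fixed tubular neighborhood of $\Sigma$, the Hessian of $h$ is bounded. Outside it, the density of $X_1/a$ is at most
\[
Ca^ne^{-a^2\dist(x,\Sigma)^2/2}\le C'e^{-\dist(x,\Sigma)^2/2}.
\]
Thus $\E|\nabla^2h(X_1/a)|^2\le C$, which controls the first term in \eqref{eq:Hess0}. The norm of the covariance is at most its trace, hence at most $\E[\,|a\nabla h(X_1)-X_s/s|^2\mid X_s]$. Since $a\nabla h(X_1)$ is the point of $a\Sigma$ nearest to $X_1$,
\[
|a\nabla h(X_1)-X_s/s|\le\dist(X_1,a\Sigma)+|z|/\sqrt s .
\]
By \eqref{eq:tube}, the covariance has mean square at most $C/s^2$. So $K(s)=s^2\,\E|a\nabla^2\Phi(s,X_s)|^2\le C$.
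\end{proof}

\subsection{Proof of the topological criterion}

\begin{proof}[Proof of Theorem \ref{thm:2}(3)]
We use the mollification argument of Schoen and Uhlenbeck \cite{SU}. Suppose that $\cD(\Sigma)<\infty$. By homogeneity, the nearest-point projection $\Pi=\nabla h$ belongs to $W^{1,2}_{\rm loc}(\R^n;\Sigma)$. It is smooth near $\Sigma$ and is the identity on $\Sigma$.

Let $k\in\{1,2\}$, let $\Omega$ be the closed unit ball of $\R^k$, and let $\eta:\partial\Omega\to\Sigma$ be smooth. We must show that $\eta$ extends to a continuous map from $\Omega$ to $\Sigma$. First extend it to a smooth map $\bar\eta:\Omega\to\R^n$. By Fubini's theorem, applied to smooth approximations of $\Pi$, the map $w=\Pi(\bar\eta+y)$ belongs to $W^{1,2}(\Omega;\Sigma)$ for almost every $y\in\R^n$. Choose such a $y$ close to $0$. Then $w$ is smooth near $\partial\Omega$, and its restriction to $\partial\Omega$ is homotopic to $\eta$ in $\Sigma$.

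Let $w_\epsilon$ be the mollification of $w$ at scale $\epsilon$, on a slightly smaller ball $\Omega'$ whose boundary lies in the smooth collar. By Poincar\'e's inequality,
\[
\dist(w_\epsilon(x),\Sigma)^2\le C\epsilon^{2-k}\int_{|x'-x|<\epsilon}|\nabla w|^2\,dx' .
\]
Since $k\le2$, the right side tends to $0$ uniformly on $\Omega'$. For small $\epsilon$, the map $\Pi\circ w_\epsilon:\Omega'\to\Sigma$ is therefore continuous. On $\partial\Omega'$ it is uniformly close to $w$, so its boundary values are homotopic to $\eta$. Thus $\eta$ extends. The case $k=1$ shows that $\Sigma$ is connected, and the case $k=2$ shows that it is simply connected.
\end{proof}

\end{document}
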